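# Sharp $L^1$ error control for total variation minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square root of the primal-dual gap is known to bound the $L^2$ error in the Rudin–Osher–Fatemi model. We prove a computable $L^1$ error bound with optimal constants. It consists of a multiple of the gap itself and a term that measures how far the dual approximation is from having separated values. The bound applies to the dual approximation and, after a monotone change of its values, to the primal one. If the minimizer takes finitely many values, the $L^1$ error of the post-processed function is equivalent to its energy error, so that no square root is lost. For every datum we determine the best concave bound of the former by the latter up to a factor 8.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $g\in L^2(\Omega)$, and $\alpha>0$. The denoising model of [ROF92] asks for the minimizer $u\in BV(\Omega)\cap L^2(\Omega)$ of
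$$E(v)=|Dv|(\Omega)+\frac\alpha2\|v-g\|^2 ,$$
where $\|\cdot\|$ is the $L^2$ norm. The predual problem [HK04] is to minimize
$$D(q)=\frac\alpha2\big(\|w_q\|^2-\|g\|^2\big),\qquad w_q=g+\alpha^{-1}\operatorname{div}q,$$
over the set $K$ of vector fields $q\in H(\operatorname{div};\Omega)$ with vanishing normal trace and $|q|\le1$. Its solutions $p$ satisfy $w_p=u$, so $w=w_q$ is also an approximation of $u$.

Refining an argument of Repin [Rep00], Bartels [Bar15a] proved for all $v\in BV(\Omega)\cap L^2(\Omega)$ and $q\in K$ that
$$\frac\alpha2\|u-v\|^2\le\eta^2:=E(v)+D(q).\tag{1.1}$$
This estimate underlies the adaptive methods of [Bar15a, BM20, BTW22]. Bartels and Kaltenbach [BK23, BK24] work with the identity between $\eta^2$ and the sum of the primal and dual energy errors. In terms of norms it gives
$$\frac\alpha2\|u-v\|^2+\frac\alpha2\|u-w\|^2\le\eta^2.\tag{1.2}$$
Gazca-Orozco [Gaz26] proves local efficiency of gap estimators with respect to Bregman distances, under a condition that he verifies for uniformly convex integrands. For a related segmentation model, Berkels, Effland, and Rumpf [BER17] combine the $L^2$ estimate with Chebyshev's inequality. This bounds the area error of a single level set in terms of $\eta^2$, but it determines the values of $u$ only up to $O(\eta)$.

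We show that more can be extracted from the same pair $(v,q)$. Let $Z\subset\mathbb R$ be a nonempty set whose points have mutual distances at least $\delta>0$. We prove that
$$\frac2\delta\|u-v\|^2+\|u-w\|_{L^1(\Omega)}\le\eta_Z:=\frac4{\alpha\delta}\,\eta^2+2\int_\Omega\operatorname{dist}(w,Z)\,dx .\tag{1.3}$$
The hypotheses are those of (1.1), which is recovered for $\delta\to0$. Neither constant on the right can be decreased. If $w$ takes its values in $Z$, then (1.3) bounds the $L^1$ error by $O(\eta^2)$, whereas (1.2) gives $O(\eta)$.

The primal error $\|u-v\|_{L^1(\Omega)}$ is also bounded by $\eta_Z$ if $v$ is *balanced*, i.e., optimal with respect to monotone changes of its values. Every function can be balanced without increasing its energy. If $u$ takes finitely many values with smallest distance $\delta$, then all balanced $v$ satisfy
$$\frac{\alpha\delta}4\|u-v\|_{L^1(\Omega)}\le E(v)-E(u)\le\frac\alpha2(\max u-\min u)\,\|u-v\|_{L^1(\Omega)} .\tag{1.4}$$
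No regularity of the jump set or of a dual solution is needed. To our knowledge, an equivalence of the energy error with a norm of the error was not known for this model. It fails for every $L^r$ norm with $1<r<\infty$ and every power of the energy error.

Some of our tools come from earlier work. Improving a primal candidate by isotonic regression along its level sets is a technique from submodular minimization on finite sets [Bac13, KB17]. The fact that $u$ minimizes all convex integral functionals among the functions $w_q$ is known from that theory and from total variation denoising on graphs [Bac13, KSS19]. Our contribution is the quantitative use of these properties in (1.3), (1.4), and their local versions, together with the proof of optimality.

The article is organized as follows. Section 2 collects notation and a scalar inequality. In Section 3 we prove (1.3) and (1.4) and show that for every datum the primal bound with $q=p$ is optimal among concave bounds up to a factor 8. Section 4 contains local and pointwise estimates. In Section 5 we discuss the computation of balanced functions and convergence rates for finite elements.

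## 2. Preliminaries

2.1. **Function spaces.** We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\|\cdot\|_r$ for the $L^r$ norm, $\operatorname{osc}v=\operatorname{ess\,sup}v-\operatorname{ess\,inf}v$, and $P(A)=|D\chi_A|(\Omega)$. The set of nondecreasing Lipschitz functions $\theta:\mathbb R\to\mathbb R$ is denoted by $\mathcal M$.

We use three standard facts, cf. [AFP00]. The total variation is lower semicontinuous on $L^1(\Omega)$. Every $v\in BV(\Omega)\cap L^2(\Omega)$ is the $L^2$ limit of functions $v_n\in W^{1,1}(\Omega)\cap L^2(\Omega)$ with $\|\nabla v_n\|_1\to|Dv|(\Omega)$. Finally, the coarea formula gives
$$|D\theta(v)|(\Omega)=\int_{\mathbb R}\theta'(t)\,P(\{v>t\})\,dt\qquad\text{for }\theta\in\mathcal M.\tag{2.1}$$

2.2. **Duality and optimality.** For $q\in K$ and $v\in W^{1,1}(\Omega)\cap L^2(\Omega)$ we have $(v,\operatorname{div}q)=-\int_\Omega q\cdot\nabla v\,dx$. Hence
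$$|Dv|(\Omega)+(v,\operatorname{div}q)\ge0\qquad\text{for }v\in BV(\Omega)\cap L^2(\Omega).\tag{2.2}$$
By strong duality, cf. [HK04] and [Bar15b, Chapter 10], the minimizer $u$ is characterized by the existence of $p\in K$ with
$$u=w_p,\qquad |Du|(\Omega)+(u,\operatorname{div}p)=0.\tag{2.3}$$
We fix such a field and set $\eta^2(v,q)=E(v)+D(q)$. Expanding the squares shows
$$\eta^2(v,q)=|Dv|(\Omega)+(v,\operatorname{div}q)+\frac\alpha2\|v-w_q\|^2\ge\frac\alpha2\|v-w_q\|^2.\tag{2.4}$$
In particular $\eta^2(u,p)=0$, so that
$$\eta^2(v,q)=\eta^2(v,p)+\eta^2(u,q),\qquad \eta^2(v,p)=E(v)-E(u).\tag{2.5}$$

2.3. **Separated sets.** A nonempty set $Z\subset\mathbb R$ is *$\delta$-separated* if distinct points of $Z$ have distance at least $\delta>0$. With $\operatorname{sgn}0=1$ and $k(x)=2x(1-x/\delta)$ we define
$$\vartheta(s)=\sum_{z\in Z}\operatorname{sgn}(s-z)\Big(1-\frac2\delta|s-z|\Big)_+,\qquad G(s)=k\big(\min\{\operatorname{dist}(s,Z),\delta/2\}\big).$$
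At most one term of the sum is nonzero, and
$$|\vartheta(s)|=\Big(1-\frac2\delta\operatorname{dist}(s,Z)\Big)_+,\qquad 0\le G(s)\le2\operatorname{dist}(s,Z).\tag{2.6}$$
The function $\vartheta$ is right-continuous and jumps from $-1$ to $1$ at the points of $Z$. The map $s\mapsto\vartheta(s)+2s/\delta$ is nondecreasing, and $2\vartheta$ is the right derivative of $G$. The averages $\vartheta_j(s)=j\int_s^{s+1/j}\vartheta\,dt$ are Lipschitz continuous, satisfy $|\vartheta_j|\le1$ and $\vartheta_j'\ge-2/\delta$, and converge everywhere to $\vartheta$.

**Lemma 2.1.** *For $a,b\in\mathbb R$ let $R(a,b)=(a-b)\vartheta(a)+\frac2\delta(a-b)^2$. Then*
$$|a-b|\le R(a,b)+G(b).$$
*Moreover, $R(a,b)\ge0$ if $\operatorname{dist}(b,Z)\ge\delta/2$.*

*Proof.* Let $x=|a-b|$, $\kappa=\operatorname{sgn}(a-b)$, and $y=\operatorname{dist}(b,Z)=|b-z|$ with $z\in Z$. Since $|\vartheta|\le1$,
$$x-R(a,b)=x\big(1-\kappa\vartheta(a)\big)-\frac2\delta x^2\le k(x).$$
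The parabola $k$ is symmetric about its maximum at $\delta/2$. Therefore $k(x)\le G(b)$ unless $y<x<\delta-y$.

In this remaining case $y<\delta/2$, the number $a-z$ is nonzero with sign $\kappa$, and $|a-z|\le x+y$. The monotonicity of $\vartheta(s)+2s/\delta$ and the one-sided limits $\vartheta(z\pm)=\pm1$ give $1-\kappa\vartheta(a)\le2(x+y)/\delta$. Thus $x-R(a,b)\le2xy/\delta\le k(y)=G(b)$.

If $y\ge\delta/2$, then (2.6) yields $|\vartheta(a)|\le2x/\delta$, which proves the second assertion. $\square$

## 3. An error estimate that is linear in the gap

3.1. **Balanced functions.** We call $v\in BV(\Omega)\cap L^2(\Omega)$ *balanced* if
$$|D\theta(v)|(\Omega)=\alpha\big(g-v,\theta(v)\big)\qquad\text{for all }\theta\in\mathcal M.\tag{3.1}$$

**Lemma 3.1.** *Let $\mathcal C\subset L^2(\Omega)$ be nonempty, closed, and convex, with $\theta(v)\in\mathcal C$ for all $v\in\mathcal C$ and $\theta\in\mathcal M$. Then $E$ has a unique minimizer in $\mathcal C$, and it is balanced.*

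*Proof.* The set $\mathcal C$ contains the constants, and $E$ is lower semicontinuous and strongly convex on $L^2(\Omega)$. Hence there is a unique minimizer $v$, and $E(v)<\infty$. For $\theta\in\mathcal M$ and small $|s|$ we have $\mathrm{id}+s\theta\in\mathcal M$, and (2.1) shows
$$E\big(v+s\theta(v)\big)=E(v)+s\Big(|D\theta(v)|(\Omega)+\alpha\big(v-g,\theta(v)\big)\Big)+O(s^2).$$
The coefficient of $s$ must vanish. $\square$

The choice $\mathcal C=L^2(\Omega)$ shows that $u$ is balanced. For $v\in BV(\Omega)\cap L^2(\Omega)$ let $\mathcal C(v)$ be the $L^2$ closure of $\{\theta(v):\theta\in\mathcal M\}$, and let $\widetilde v$ be the minimizer of $E$ in $\mathcal C(v)$. Then $\widetilde v$ is balanced and $E(\widetilde v)\le E(v)$. A finite version of this construction is given in Section 5.1.

**Proposition 3.1.** *Let $v$ be balanced, $q\in K$, and $w=w_q$. Then*
$$\big(w-v,\theta(v)\big)\ge0\quad\text{for all }\theta\in\mathcal M,\qquad \eta^2(v,q)=\frac\alpha2\big(\|w\|^2-\|v\|^2\big).\tag{3.2}$$
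*If $Z$ is $\delta$-separated and the measurable set $S\subset\Omega$ contains $\{\operatorname{dist}(w,Z)<\delta/2\}$, then*
$$\int_S|v-w|\,dx\le\frac4{\alpha\delta}\eta^2(v,q)+\int_SG(w)\,dx.\tag{3.3}$$
*If $w$ is bounded, then $\operatorname{ess\,inf}w\le v\le\operatorname{ess\,sup}w$ and*
$$\eta^2(v,q)\le\frac\alpha2\,(\operatorname{osc}w)\,\|v-w\|_1.\tag{3.4}$$

*Proof.* By (3.1) and (2.2),
$$\alpha\big(w-v,\theta(v)\big)=\big(\operatorname{div}q,\theta(v)\big)+|D\theta(v)|(\Omega)\ge0.$$
The choice $\theta=\mathrm{id}$ in (3.1) gives $E(v)=\frac\alpha2(\|g\|^2-\|v\|^2)$. This proves (3.2).

We apply (3.2) with $\theta(s)=\vartheta_j(s)+2s/\delta$. Dominated convergence yields
$$\Big(w-v,\ \vartheta(v)+\frac2\delta v\Big)\ge0.\tag{3.5}$$
Since also $(w-v,v)\ge0$, it follows that
$$\int_\Omega R(v,w)\,dx\le\frac2\delta\big((w-v,v)+\|w-v\|^2\big)\le\frac2\delta\big(\|w\|^2-\|v\|^2\big)=\frac4{\alpha\delta}\eta^2(v,q).\tag{3.6}$$
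By Lemma 2.1 we have $R(v,w)\ge|v-w|-G(w)$ in $S$ and $R(v,w)\ge0$ outside $S$. This proves (3.3).

For $M=\operatorname{ess\,sup}w$ and $\theta(s)=(s-M)_+$ we obtain $0\le(w-v,\theta(v))\le-\|(v-M)_+\|^2$. Thus $v\le M$, and the lower bound is analogous. The constants $\theta=\pm1$ show that $v$ and $w$ have the same mean. With $m=(\operatorname{ess\,inf}w+\operatorname{ess\,sup}w)/2$ we conclude
$$\|w\|^2-\|v\|^2=(w-v,w+v-2m)\le(\operatorname{osc}w)\|v-w\|_1.\qquad\square$$

3.2. **Reliability and efficiency.** Our main result follows by applying the proposition to the pairs $(u,q)$, $(v,p)$, and $(v,q)$.

**Theorem 3.1.** *Let $v\in BV(\Omega)\cap L^2(\Omega)$, $q\in K$, and $w=w_q$. For a $\delta$-separated set $Z$ define*
$$\eta_Z=\frac4{\alpha\delta}\big(E(v)+D(q)\big)+2\int_\Omega\operatorname{dist}(w,Z)\,dx.$$

*(i) We have $\frac2\delta\|u-v\|^2+\|u-w\|_1\le\eta_Z$.*

*(ii) If $v$ is balanced, then $\|u-v\|_1\le\eta_Z$.*

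*(iii) If $v$ is balanced and $w$ is bounded, then*
$$\eta_Z\le2\Big(1+\frac{\operatorname{osc}w}\delta\Big)\big(\|u-v\|_1+\|u-w\|_1\big)+2\int_\Omega\operatorname{dist}(u,Z)\,dx.$$

*Proof.* (i) Estimate (3.3) for the pair $(u,q)$ with $S=\Omega$, together with (2.6), gives
$$\|u-w\|_1\le\frac4{\alpha\delta}\eta^2(u,q)+2\int_\Omega\operatorname{dist}(w,Z)\,dx.$$
By (2.4) we have $\frac2\delta\|u-v\|^2\le\frac4{\alpha\delta}\eta^2(v,p)$. We add the two bounds and use (2.5).

(ii) The function $\Phi(s)=G(s)+2s^2/\delta$ has the nondecreasing right derivative $2(\vartheta(s)+2s/\delta)$ and is therefore convex. Hence (3.5) for the pair $(u,q)$ implies $\int_\Omega\Phi(u)\,dx\le\int_\Omega\Phi(w)\,dx$. With (3.2) and (3.3) for the pair $(v,p)$ we find
$$\|u-v\|_1\le\int_\Omega\Phi(u)\,dx-\frac2\delta\|v\|^2\le\frac2\delta\big(\|w\|^2-\|v\|^2\big)+\int_\Omega G(w)\,dx\le\eta_Z.$$

(iii) This follows from (3.4), the triangle inequality, and $\operatorname{dist}(w,Z)\le|u-w|+\operatorname{dist}(u,Z)$. $\square$

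If $u$ takes finitely many values and $Z$ is their set, the last term in (iii) vanishes. The estimator $\eta_Z$ is then equivalent to the sum of the two $L^1$ errors. The choice $q=p$ in (ii) and in (3.4) proves (1.4).

**Remarks 3.1.** (i) Taking $Z=\{0\}$, multiplying the first estimate of the theorem by $\alpha\delta/4$, and letting $\delta\to0$ gives (1.1).

(ii) For $Z=\xi+\delta\mathbb Z$ the average over $\xi\in(0,\delta)$ of the second term of $\eta_Z$ is $\delta|\Omega|/2$. Hence $\inf_{\delta,Z}\eta_Z$ never exceeds twice the $L^1$ bound $(2|\Omega|/\alpha)^{1/2}\eta$ implied by (1.1).

(iii) For arbitrary $v$ we have the computable bound $\|u-v\|_1\le\|v-w\|_1+\eta_Z$. The first term cannot be dropped in general, since adding a constant $s$ to $u$ changes the energy only by $\alpha|\Omega|s^2/2$.

(iv) Suppose that $q$ minimizes $D$ among the lowest order Raviart–Thomas fields in $K$, and that $|q|<1$ on two closed elements with a common side. Varying the flux through this side shows that $w$ has the same mean on both elements. Thus, up to data oscillation, $w$ is constant on side-connected unions of such elements. These constants are natural candidates for $Z$.

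**Example 3.1** (optimal constants). Let $\Omega=(0,1)^d$, $s>0$, $\beta\in(0,1)$, and let $n\ge\alpha s$ be an integer. Set $g=s$ where the fractional part of $nx_1$ is less than $\beta$, and $g=0$ elsewhere. The field $p=\alpha e_1\int_0^{x_1}(\beta s-g)\,dt$ belongs to $K$, so $u=\beta s$ by (2.3). For $v=u$ and $q=0$ we have $w=g$ and
$$\|u-w\|_1=2\beta(1-\beta)s,\qquad\eta^2=\frac\alpha2\beta(1-\beta)s^2.$$
Let $Z=\delta\mathbb Z$. For $s=\delta$ the distance term vanishes, and Theorem 3.1(i) is an equality. For $s\le\delta/2$ we have $\int_\Omega\operatorname{dist}(w,Z)\,dx=\beta s$. As $s,\beta\to0$ we get $\|u-w\|_1/(\beta s)\to2$ and $\eta^2/(\beta s)\to0$. Thus neither of the constants 4 and 2 in $\eta_Z$ can be decreased, even if the other is increased.

**Example 3.2** (other norms). Let $\Omega=(-1,1)\times(0,1)$, $\alpha=1$, and $g=2\operatorname{sgn}x_1$. Then (2.3) holds with $u=\operatorname{sgn}x_1$ and $p=(1-|x_1|)e_1$. For a set $B\subset\Omega$ of finite perimeter with $0<|B|<|\Omega|$, the balanced function $v=\widetilde{\chi_B}$ has the values
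$$\frac{\int_Bg\,dx-P(B)}{|B|}\ \text{ in }B,\qquad\frac{\int_{\Omega\setminus B}g\,dx+P(B)}{|\Omega\setminus B|}\ \text{ in }\Omega\setminus B,$$
provided the first is the larger one. Let $0<s<1$ and $1<r<\infty$.

First, let $B$ be the region to the right of a zigzag graph of length $1+s$ over the segment $\{x_1=0\}$. As the amplitude tends to zero, $v\to(1-s)u$ in $L^2(\Omega)$ and $L^r(\Omega)$. By (3.2),
$$E(v)-E(u)\to2s-s^2,\qquad \|u-v\|_r\to2^{1/r}s.$$

Second, let $B=\{x_1>s\}$. Comparison with $\operatorname{sgn}(x_1-s)$ gives $E(v)-E(u)\le4s$. Since $v$ is constant in $\{|x_1|<s\}$, we have $\|u-v\|_r\ge(2s)^{1/r}$.

Letting $s\to0$ shows that no power of the energy error is equivalent to the $L^r$ error on balanced functions. In particular, (1.1) is not efficient.

3.3. **Optimality for every datum.** Taking $q=p$ in Theorem 3.1(ii) shows that all balanced $v$ satisfy
$$\|u-v\|_1\le\sigma\big(E(v)-E(u)\big),\qquad\sigma(\varepsilon)=\inf_{\delta,Z}\Big(\frac{4\varepsilon}{\alpha\delta}+2\int_\Omega\operatorname{dist}(u,Z)\,dx\Big),\tag{3.7}$$
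where the infimum is over all $\delta>0$ and all $\delta$-separated $Z$. Lower bounds are obtained by merging values of $u$.

**Lemma 3.2.** *Consider a locally finite family of disjoint intervals $J=[a,b)$ of length at most $\ell$. Let $v$ be obtained by replacing $u$ by its mean on each set $\{u\in J\}$ of positive measure. Then $v$ is balanced and*
$$E(v)-E(u)=\frac\alpha2\|u-v\|^2\le\frac{\alpha\ell}4\|u-v\|_1.$$

*Proof.* Every $f\in\mathcal C(u)$ satisfies $|Df|(\Omega)=\alpha(g-u,f)$. Indeed, "$\le$" follows from (3.1) for $u$ and lower semicontinuity, and "$\ge$" is (2.2) with $q=p$.

We have $v=\Theta(u)$, where $\Theta$ is nondecreasing and right-continuous and $\Theta-\mathrm{id}$ is bounded. Averaging $\Theta$ as in Section 2.3 shows $v\in\mathcal C(u)$. Thus $\theta(v)\in\mathcal C(u)$ for all $\theta\in\mathcal M$. By construction $(u-v,\theta(v))=0$, and (3.1) follows.

The identity for the energy follows from (3.2) and $(u-v,v)=0$. If $m$ is the midpoint of $J$, then
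$$\int_{\{u\in J\}}(u-v)^2dx=\int_{\{u\in J\}}(u-v)(u-m)\,dx\le\frac\ell2\int_{\{u\in J\}}|u-v|\,dx.$$
Summing over $J$ completes the proof. $\square$

**Theorem 3.2.** *Let $g\in L^2(\Omega)$ be arbitrary.*

*(i) If $u$ is not constant, let $\delta(u)\ge0$ be the infimum of the distances between distinct points of its essential range. Then*
$$\sup_{v\ne u\ \mathrm{balanced}}\frac{\|u-v\|_1}{E(v)-E(u)}=\frac4{\alpha\,\delta(u)}\in(0,\infty].$$

*(ii) If $\omega:[0,\infty)\to[0,\infty)$ is concave and $\|u-v\|_1\le\omega(E(v)-E(u))$ for all balanced $v$, then $\sigma\le8\omega$.*

*Proof.* (i) If $\delta(u)>0$, the upper bound is (3.7) with $Z$ the essential range of $u$. For every $\ell>\delta(u)$ some interval of length $\ell$ contains two essential values in its interior. Lemma 3.2 for this interval provides $v\ne u$ with quotient at least $4/(\alpha\ell)$.

(ii) We have $\sigma(0)=0$. On $(0,\infty)$ the function $\omega$ is the infimum of its affine majorants $A\varepsilon+B$ with $A>0$. It therefore suffices to prove $\sigma(\varepsilon)\le8(A\varepsilon+B)$ for such a majorant.

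Set $\delta=1/(2\alpha A)$ and $I_k=[k\delta,(k+1)\delta)$ for $k\in\mathbb Z$. Let $v_0,v_1,v_2$ be the functions of Lemma 3.2 for the families $(I_k)$, $(I_{2k}\cup I_{2k+1})$, and $(I_{2k-1}\cup I_{2k})$. With $\ell=2\delta$ the lemma gives
$$\|u-v_i\|_1\le A\big(E(v_i)-E(u)\big)+B\le\tfrac14\|u-v_i\|_1+B.$$
Hence $\|u-v_i\|_1\le4B/3$.

Let $\Omega_k=\{u\in I_k\}$, and let $t_k$ be the mean of $u$ on $\Omega_k$ whenever $|\Omega_k|>0$. We go through these indices in an order in which $|\Omega_k|$ is nonincreasing. We keep $t_k$ unless its distance to a previously kept number is less than $\delta$. The kept numbers form a $\delta$-separated set $Z$.

If $t_k$ is kept, then $\operatorname{dist}(u,Z)\le|u-v_0|$ in $\Omega_k$. Otherwise there is a kept $t_j$ with $|j-k|=1$ and $|\Omega_j|\ge|\Omega_k|$. With the mean $t$ of $u$ on $\Omega_j\cup\Omega_k$ we then have
$$\int_{\Omega_k}\operatorname{dist}(u,Z)\,dx\le\int_{\Omega_k}|u-t|\,dx+|\Omega_j|\,|t_j-t|\le\int_{\Omega_j\cup\Omega_k}|u-t|\,dx.$$
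Each pair $\{j,k\}$ occurs at most once, and $t$ is the value of $v_1$ or $v_2$ on $\Omega_j\cup\Omega_k$. Summation yields
$$\int_\Omega\operatorname{dist}(u,Z)\,dx\le\sum_{i=0}^2\|u-v_i\|_1\le4B.$$
Consequently $\sigma(\varepsilon)\le8A\varepsilon+8B$. $\square$

## 4. Local and pointwise estimates

By Theorem 3.2(i), a global linear bound holds only if the values of $u$ are separated. On the flat parts of a general minimizer an improvement over (1.1) remains available.

4.1. **Plateaus.** The following bound requires no assumption on $u$.

**Proposition 4.1.** *Let $t\in\mathbb R$ and $\mu(s)=|\{0<|u-t|<s\}|$. For balanced $v$ and $\varepsilon=E(v)-E(u)$ we have*
$$\int_{\{u=t\}}|u-v|\,dx\le\inf_{s>0}\Big(\frac{2\varepsilon}{\alpha s}+2s\mu(s)\Big).$$
*As $\varepsilon\to0$, the right-hand side is $o(\varepsilon^{1/2})$. It is $O(\varepsilon^{(1+\gamma)/(2+\gamma)})$ if $\mu(s)\le c_1s^\gamma$ with $\gamma>0$. This exponent is optimal if in addition $|\{u=t\}|>0$ and $|\{t<u<t+s\}|\ge c_2s^\gamma$ for some $c_2>0$ and all small $s$.*

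*Proof.* We apply (3.3) with $q=p$, $Z=\{t\}$, $\delta=2s$, and $S=\{|u-t|<s\}$. Since $\mu(s)\to0$ as $s\to0$, the choice $s=L\varepsilon^{1/2}$ with arbitrarily large $L$ gives the first rate. The choice $s=\varepsilon^{1/(2+\gamma)}$ gives the second.

For the last assertion we use Lemma 3.2 with the single interval $J=[t,t+s)$. Then
$$\varepsilon\le\frac\alpha2\int_{\{u\in J\}}(u-t)^2dx\le\frac\alpha2c_1s^{2+\gamma}.$$
Choose $\lambda\in(0,1)$ with $c_1\lambda^\gamma\le c_2/2$. The set $\{t+\lambda s\le u<t+s\}$ has measure at least $c_2s^\gamma/2$. Hence $v-u\ge c_2\lambda s^{1+\gamma}/(2|\Omega|)$ on $\{u=t\}$. $\square$

4.2. **Localization in space.** The next estimate is computable. It depends on the approximations outside the support of a cut-off function only through a multiple of $\eta^2$.

**Theorem 4.1.** *Let $v\in BV(\Omega)\cap L^2(\Omega)$, $q\in K$, and $w=w_q$. Let $Z$ be $\delta$-separated, let $S\subset\Omega$ be measurable and contain $\{\operatorname{dist}(w,Z)<\delta\}$, and let $\phi:\Omega\to[0,1]$ be Lipschitz continuous. Then $\int_S\phi|u-w|\,dx\le\eta_{Z,\phi}$, where*
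$$\eta_{Z,\phi}=\frac4{\alpha\delta}\Big(1+\frac{\|\nabla\phi\|_\infty}{\alpha\delta}\Big)\eta^2(v,q)+2\int_S\Big(\phi\operatorname{dist}(w,Z)+\frac{|\nabla\phi|}\alpha\Big)dx.$$

*Proof.* Let $u_n$ approximate $u$ as in Section 2.1. Set $\pi_n=|\nabla u_n|-p\cdot\nabla u_n\ge0$ and $\gamma_n=|\nabla u_n|-q\cdot\nabla u_n\ge0$. Integration by parts and (2.3) give
$$\int_\Omega\pi_n\,dx\to0,\qquad\int_\Omega\gamma_n\,dx\to\alpha(w-u,u).\tag{4.1}$$
Since $\alpha(u-w)=\operatorname{div}(p-q)$, we have
$$\alpha\big(u-w,\phi\vartheta_j(u_n)\big)=\int_\Omega\phi\,\vartheta_j'(u_n)(\pi_n-\gamma_n)\,dx-\int_\Omega\vartheta_j(u_n)(p-q)\cdot\nabla\phi\,dx.$$
We use $-\phi\vartheta_j'\le2/\delta$ and $|p-q|\le2$, and let first $n\to\infty$ and then $j\to\infty$. This yields
$$\big(u-w,\phi\vartheta(u)\big)\le\frac2\delta(w-u,u)+\frac2\alpha\int_\Omega|\vartheta(u)||\nabla\phi|\,dx.$$
With Lemma 2.1 and the second inequality of (3.6) for the pair $(u,q)$ we obtain
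$$\int_S\phi\big(|u-w|-G(w)\big)dx\le\int_\Omega\phi R(u,w)\,dx\le\frac4{\alpha\delta}\eta^2(u,q)+\frac2\alpha\int_\Omega|\vartheta(u)||\nabla\phi|\,dx.$$
In $S$ we use $|\vartheta|\le1$. Outside $S$ we have $\operatorname{dist}(w,Z)\ge\delta$, and (2.6) gives
$$|\vartheta(u)|\le\big(2|u-w|/\delta-1\big)_+\le|u-w|^2/\delta^2.$$
The assertion now follows from $\frac\alpha2\|u-w\|^2\le\eta^2(u,q)\le\eta^2(v,q)$. $\square$

4.3. **Pointwise bounds.** Let $g\in L^\infty(\Omega)$ and $\Lambda=\alpha\operatorname{osc}g$. Let $c_\Omega>0$ be a relative isoperimetric constant, i.e., $c_\Omega|A|^{1-1/d}\le P(A)$ whenever $|A|\le|\Omega|/2$. For $\rho>0$ set
$$m_0=\min\Big\{\frac{|\Omega|}2,\Big(\frac{c_\Omega}{2\Lambda}\Big)^d\Big\},\qquad m_\rho=\min\Big\{m_0,\Big(\frac{c_\Omega\rho}{4d+4}\Big)^d\Big\}.$$
We combine Theorem 4.1 with the classical density estimate for level sets, cf. [CDPP17]. Its proof is included to make the constant explicit.

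**Corollary 4.1.** *In the setting of Theorem 4.1 let $g$ be bounded, let $x$ be a Lebesgue point of $u$, and assume that $B=B_\rho(x)\cap\Omega$ is contained in $S\cap\{\phi=1\}$. Then for every $t\in\mathbb R$,*
$$|u(x)-t|\le\frac1{m_\rho}\Big(\eta_{Z,\phi}+\int_B|w-t|\,dy\Big).$$

*Proof.* It suffices to show $m_\rho|u(x)-t|\le\int_B|u-t|\,dy$. By symmetry we may assume $u(x)>t$. It is then enough to prove $|A\cap B|\ge m_\rho$ for $A=\{u>s\}$ and every $s<u(x)$.

Proposition 3.1 for the pair $(u,0)$ shows $|\operatorname{div}p|=\alpha|u-g|\le\Lambda$. Let $\psi\ge0$ be Lipschitz continuous, let $H\in\mathcal M$ have values in $[0,1]$, and set $\zeta_n=\psi H(u_n)$. Then
$$|\nabla\zeta_n|-p\cdot\nabla\zeta_n\le\psi H'(u_n)\pi_n+2H(u_n)|\nabla\psi|.$$
We integrate, let $n\to\infty$ using (4.1), and let $H$ tend pointwise to $\chi_{(s,\infty)}$. Lower semicontinuity gives
$$|D(\psi\chi_A)|(\Omega)\le\int_A\big(\Lambda\psi+2|\nabla\psi|\big)\,dy.$$
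For $0<r\le\rho$ choose $\psi(y)=(r-|y-x|)_+$ and set $F(r)=\int_A\psi\,dy$. Then $F'(r)=|A\cap B_r(x)|$, and $F(r)>0$ because $x$ is a Lebesgue point.

We may assume $F'(\rho)\le m_0$. The coarea formula and the isoperimetric inequality then yield
$$c_\Omega F\le(F')^{1/d}|D(\psi\chi_A)|(\Omega)\le(F')^{1/d}(\Lambda F+2F').$$
Absorbing the first term gives $F'\ge(c_\Omega F/4)^{d/(d+1)}$. Integration shows $F(\rho)\ge(c_\Omega/4)^d(\rho/(d+1))^{d+1}$, and hence $F'(\rho)\ge(c_\Omega\rho/(4d+4))^d$. $\square$

**Remark 4.1.** Suppose that $w=t$ on a subset of $\{\phi=1\}$ and that $|w-t|\ge\delta$ on the rest of $\{\phi>0\}$. For $Z=\{t\}$ and $S=\{|w-t|<\delta\}$ the integral in $\eta_{Z,\phi}$ vanishes. The value of $u$ on such a plateau is therefore certified up to $O(\eta^2)$ in $L^1$, regardless of the remaining image. For bounded $g$ the same holds pointwise at any fixed distance from the boundary of the plateau.

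## 5. Finite element approximation

5.1. **Computing a balanced function.** For a continuous, piecewise affine $v$ the level sets are polyhedral, so their measures and perimeters can be computed exactly.

**Algorithm (B).** Let $v\in BV(\Omega)\cap L^\infty(\Omega)$ and let $t_1<\dots<t_n$ be thresholds with $P_j=P(\{v>t_j\})<\infty$. Set $t_0=-\infty$, $t_{n+1}=\infty$, $P_0=P_{n+1}=0$, and $\Omega_j=\{t_j<v\le t_{j+1}\}$. Delete thresholds until all $\Omega_j$ have positive measure. With
$$y_j=\frac1{|\Omega_j|}\Big(\int_{\Omega_j}g\,dx+\frac{P_{j+1}-P_j}\alpha\Big)$$
minimize $\sum_{j=0}^n|\Omega_j|(s_j-y_j)^2$ subject to $s_0\le\dots\le s_n$. Return $\widehat v=\sum_js_j\chi_{\Omega_j}$.

The minimization is an isotonic regression. Pooling adjacent violators solves it exactly in $O(n)$ operations [BC90].

**Proposition 5.1.** *The function $\widehat v$ is balanced for every choice of thresholds. Let $\tau>0$, and take as thresholds the points of $\xi+\tau\mathbb Z$ in $[\operatorname{ess\,inf}v,\operatorname{ess\,sup}v]$. Then, for a set of $\xi\in(0,\tau)$ of measure at least $\tau/2$,*
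$$E(\widehat v)-E(u)\le2\big(E(v)-E(u)\big)+\frac\alpha{12}|\Omega|\tau^2.$$

*Proof.* For nondecreasing $(s_j)$ the total variation of $\sum_js_j\chi_{\Omega_j}$ is $\sum_js_j(P_j-P_{j+1})$. Its energy therefore equals $\frac\alpha2\sum_j|\Omega_j|(s_j-y_j)^2$ up to a constant. Lemma 3.1 applies to the set of these functions, so $\widehat v$ is balanced.

Let $v_\xi(x)$ be the midpoint of the interval $(\xi+j\tau,\xi+(j+1)\tau]$ that contains $v(x)$. For almost every $\xi$ this is a competitor, so $E(\widehat v)\le E(v_\xi)$. By the coarea formula, the average of $|Dv_\xi|(\Omega)$ over $\xi$ is $|Dv|(\Omega)$. For each $x$ the difference $v_\xi(x)-v(x)$ is uniformly distributed in $(-\tau/2,\tau/2)$. The average of $E(v_\xi)-E(u)\ge0$ is thus $E(v)-E(u)+\alpha|\Omega|\tau^2/24$, and Markov's inequality concludes the proof. $\square$

5.2. **Convergence rates.** Let $\Omega$ be polyhedral and let $(\mathcal T_h)$ be shape regular triangulations with maximal diameters $h\le1$. Let $u_h$ minimize $E$ in the space $\mathcal S^1(\mathcal T_h)$ of continuous, piecewise affine functions. Constants $c$ are independent of $h$.

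**Theorem 5.1.** *Assume that $g$ is bounded and that $u$ takes finitely many values $z_0<\dots<z_N$, $N\ge1$.*

*(i) We have*
$$\|u-\widetilde u_h\|_1\le\frac4{\alpha\,\delta(u)}\min_{v_h\in\mathcal S^1(\mathcal T_h)}\big(E(v_h)-E(u)\big).$$

*(ii) If each set $A_j=\{u\ge z_j\}$, $j\ge1$, is separated from its complement in $\Omega$ by a compact $C^2$ hypersurface contained in $\Omega$, then $\|u-\widetilde u_h\|_1\le ch^{2/3}$.*

*(iii) If in addition $g\in BV(\Omega)$ and $p$ is Lipschitz continuous, then there are lowest order Raviart–Thomas fields $q_h\in K$ such that the pair $(\widetilde u_h,q_h)$ satisfies $\eta_Z\le ch^{2/3}$ for $Z=\{z_0,\dots,z_N\}$ and $\delta=\delta(u)$.*

*Proof.* (i) This follows from Theorem 3.2(i) and $E(\widetilde u_h)\le E(u_h)$.

(ii) We use transition layers of width $\epsilon=h^{2/3}$, the scale that also occurs for finite differences in [CC23]. For each $A=A_j$ we construct $\zeta_h\in\mathcal S^1(\mathcal T_h)$ with values in $[0,1]$ and
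$$\|\zeta_h-\chi_A\|_1\le c\epsilon,\qquad\|\nabla\zeta_h\|_1\le P(A)+c\epsilon.\tag{5.1}$$
This suffices. Indeed, $u=z_0+\sum_j(z_j-z_{j-1})\chi_{A_j}$ and $|Du|(\Omega)=\sum_j(z_j-z_{j-1})P(A_j)$. Since $g$ is bounded, replacing each $\chi_{A_j}$ by its $\zeta_h$ increases the energy by at most $c\epsilon$.

Choose $f\in C^2(\overline\Omega)$, positive in $A$ and negative in its complement away from the interface, such that $f$ is the signed distance in a neighbourhood $U$ of the interface and $|f|$ is bounded away from zero outside $U$. Choose $\nu\in C^1_c(\Omega;\mathbb R^d)$ with $|\nu|\le1$ and $\nu=\nabla f$ in $U$. For $\zeta=(1+e^{-f/\epsilon})^{-1}$ and $W=e^{-|f|/\epsilon}$ we have
$$|\zeta-\chi_A|+\epsilon|\nabla\zeta|+\epsilon^2|D^2\zeta|\le cW,\qquad\int_\Omega W\,dx\le c\epsilon.$$
In $U$ we have $\nabla\zeta=\lambda\nu$ with $\lambda\ge W/(4\epsilon)$.

Since $h\le\epsilon$, the function $W$ varies by a bounded factor on each element. The nodal interpolant $\zeta_h$ of $\zeta$ therefore satisfies $|\zeta_h-\zeta|\le cW$, which gives the first bound in (5.1). Likewise, $b=\nabla(\zeta_h-\zeta)$ satisfies $|b|\le chW/\epsilon^2$. In $U$ we obtain, using $h^2=\epsilon^3$,
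$$|\nabla\zeta_h|\le\frac{|\lambda\nu+b|^2+\lambda^2}{2\lambda}=\nu\cdot\nabla\zeta_h+\frac{|b|^2}{2\lambda}\le\nu\cdot\nabla\zeta_h+cW.$$
Outside $U$ we have $|\nabla\zeta_h|\le cW/\epsilon\le c\epsilon$. Altogether,
$$\|\nabla\zeta_h\|_1\le-(\zeta_h,\operatorname{div}\nu)+c\epsilon\le-(\chi_A,\operatorname{div}\nu)+c\epsilon=P(A)+c\epsilon.$$

(iii) As in [CP20], we rescale the Raviart–Thomas interpolant $I_hp$. It satisfies $|I_hp|\le1+c_0h$, and its divergence is the elementwise mean of $\operatorname{div}p=\alpha(u-g)\in BV(\Omega)\cap L^\infty(\Omega)$. Hence $q_h=I_hp/(1+c_0h)$ belongs to $K$, and the functions $w_{q_h}$ are uniformly bounded. The elementwise Poincaré inequality gives $\|u-w_{q_h}\|_1\le ch$. The assertion follows from (ii) and Theorem 3.1(iii). $\square$

**Remarks 5.1.** (i) Under the assumptions of the theorem, every bound for the energy error transfers to the $L^1$ error without a square root. For instance, the energy bound $O(h^{1/2})$ for star-shaped domains, cf. [Bar15b, Chapter 10], gives the rate $h^{1/4}$ through (1.1). For $\widetilde u_h$ it gives the rate $h^{1/2}$ in $L^1$, with no assumption on the interfaces.

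(ii) By Proposition 5.1, parts (ii) and (iii) also hold for the output of Algorithm (B) with $\tau=h^{1/3}$, for at least half of the shifts $\xi$.

(iii) The rates concern the post-processed function and a suitable dual field. We do not prove them for $u_h$ itself or for a discrete minimizer of $D$. Theorem 3.1(i) and Theorem 4.1 apply to these as to any other admissible pair.
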